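# One Telescoping Sum: A Short Proof and a Correction of the STITCH-OPE Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

STITCH-OPE evaluates a policy offline by joining short trajectories drawn from a guided generative model. Its main guarantee, Theorem 3.3 of Goli et al., bounds the mean squared error of the resulting return. That theorem is false in the generality stated, and we give an explicit counterexample. We replace its proof by one reweighting lemma and one telescoping sum. Under the same two assumptions, this gives a bound with a single error term that holds for all parameters and has the best possible coefficient. The new bound implies the published inequality, with its published constants, at every horizon, window and discount for which that inequality is true. These include the parameters of the original paper's main D4RL experiments.

## 1 Introduction

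Off-policy evaluation (OPE) asks for the value of a target policy when the available data come from a different, behavior policy. Reweighting a trajectory of length $T$ involves $T$ likelihood ratios, whose product can be exponentially large. Goli et al. [1] instead learn a model of length-$w$ behavior trajectories, reweight one window at a time, and join the results. Their main theorem bounds the mean squared error (MSE) by a quantity that is exponential only in $w$.

Their argument, the only one we know of, treats bias and variance separately. It uses four lemmas, d-separation, the law of total variance and an expansion into cross moments. It also applies a one-window error bound after many windows, although errors accumulate from one window to the next. As a result, **the theorem cannot be proved for all parameters as stated.** Our contributions are as follows.

- **A Short Proof.** We apply the telescoping argument of the simulation lemma [2, 3] directly to the squared error (Theorem 3.4). The whole proof is in Appendices A.1 and A.2, and it uses no result of [1].
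- **The Exact Range of Validity.** The coefficient produced by this proof is optimal. The proof therefore recovers the published theorem at every horizon, window and discount where any proof could (Corollary 3.6).
- **An Explicit Counterexample.** The published inequality fails at $T=1000$, $w=8$, $\gamma=0.999$, even for an unbiased model (Section 4.1).

## 2 Preliminaries

**Chunks and Returns.** Consider a Markov decision process (MDP) with initial distribution $d_0$, discount $\gamma\in[0,1]$ and a reward $R$ with $0<\sup|R|<\infty$. As in [1], $w$ divides $T$. A trajectory splits into $N=T/w$ *chunks* $S_i=(s_{iw},a_{iw},\dots,s_{(i+1)w})$. Put

$$
q=\gamma^w,\qquad Y_i=\sum_{j=0}^{w-1}\gamma^jR(s_{iw+j},a_{iw+j}),\qquad B_w=\sup|R|\sum_{j=0}^{w-1}\gamma^j .
$$

Then $|Y_i|\le B_w$, and the return is $G=\sum_{i<N}q^iY_i$. Following [1, Appendix D.1], true and generated trajectories are scored with the same reward. We also write

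$$
h_k=\sum_{i=k}^{N-1}q^i,\qquad h=h_0 .
$$

Thus $h$ is the discounted number of chunks. Since $h_k\le q^kh$, we have $\sum_{k<N}h_k\le h^2$.

**Guidance and Stitching.** Let $p_\beta^w(\cdot\mid s)$ and $p_\pi^w(\cdot\mid s)$ be the laws of a chunk started at $s$ under the behavior policy $\beta$ and the target policy $\pi$. Let $\hat p_\beta^w(\cdot\mid s)$ be the learned behavior model. With $W=\prod_{j<w}\pi(a_j\mid s_j)/\beta(a_j\mid s_j)$, we have $p_\pi^w=Wp_\beta^w$. The guided model is

$$
\hat p_\pi^w(\cdot\mid s)=\frac{W\,\hat p_\beta^w(\cdot\mid s)}{Z(s)},\qquad Z(s)=\int W\,\mathrm d\hat p_\beta^w(\cdot\mid s).
$$

If $Z(s)=0$, any chunk law started at $s$ may be used. The analysis in [1] takes $Z=1$. Our upper bound does not need this, and all our examples satisfy it.

Drawing $s_0\sim d_0$ and starting each chunk where the previous one ended gives the true trajectory law $p_\pi$ and the guided law $\hat p_\pi$. We write $J$ and $\hat J$ for $G$ under these two laws, and set $J(\pi)=\mathbb E_{p_\pi}G$.

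**Total Variation.** Let $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $\operatorname{osc}f=\sup f-\inf f$. For bounded $f$, integrating $P(f>t)-Q(f>t)$ from $\inf f$ to $\sup f$ gives the standard inequality

$$
|\mathbb E_Pf-\mathbb E_Qf|\le \operatorname{osc}f\cdot\mathrm{TV}(P,Q).\tag{1}
$$

## 3 Proposed Methodology

### 3.1 Telescoping the Squared Error

The MSE of $\hat J$ and the variance of $J$ are expectations of the same function, $f=(G-J(\pi))^2$. The quantity to be bounded is therefore

$$
\mathcal E:=\mathbb E_{\hat p_\pi}\big[(\hat J-J(\pi))^2\big]-\mathrm{Var}_{p_\pi}(J)=\mathbb E_{\hat p_\pi}f-\mathbb E_{p_\pi}f .
$$

We pass from $\hat p_\pi$ to $p_\pi$ one chunk at a time. Each replacement costs at most the one-chunk error times the amount by which $f$ can still change. The following definition adds up these amounts.

**Definition 3.1.** For a random vector $y=(y_0,\dots,y_{N-1})\in[-1,1]^N$, let $m=\mathbb E\sum_iq^iy_i$ and

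$$
F_k(r)=\Big(\sum_{i<k}q^iy_i+h_kr-m\Big)^2\quad(-1\le r\le1),\qquad \Phi(y)=\sum_{k<N}\mathbb E\big[\operatorname{osc}F_k\big].
$$

Let $C$ be the supremum of $\Phi(y)$ over all such random vectors. It depends only on $N$ and $q$.

### 3.2 Theoretical Analysis

We use the two assumptions of [1].

**Assumption 3.2.** The policies satisfy $\pi(a\mid s)\le\kappa\,\beta(a\mid s)$ for all $s$ and $a$.

**Assumption 3.3.** The model satisfies $\mathrm{TV}\big(p_\beta^w(\cdot\mid s),\hat p_\beta^w(\cdot\mid s)\big)\le\delta_\beta$ for all $s$.

The second assumption concerns conditional laws, as in [1, Appendix D.1]. Put $\varepsilon=\kappa^w\delta_\beta$. In our notation, Theorem 3.3 of [1] asserts for $\gamma<1$ that

$$
\mathcal E\le\Big(\frac{2B_w\varepsilon}{1-q}\Big)^2+D\,B_w^2\,\varepsilon,\qquad\text{where}\quad D=10N^2+\frac{8}{1-q^2}.\tag{2}
$$

Our main result replaces (2). Its proof and that of Proposition 3.5 are in Appendix A.

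**Theorem 3.4.** *Under Assumptions 3.2 and 3.3, for every $\gamma\in[0,1]$,*

$$
\mathbb E_{\hat p_\pi}\big[(\hat J-J(\pi))^2\big]\le \mathrm{Var}_{p_\pi}(J)+C\,B_w^2\,\kappa^w\delta_\beta,\qquad\text{and}\qquad C\le 8h^3 .
$$

**Proposition 3.5.** *For every $(T,w,\gamma)$, the coefficient $C$ in Theorem 3.4 cannot be replaced by a smaller number. Moreover, $C\ge\frac43h^3$.*

**Corollary 3.6.** *Fix $(T,w,\gamma)$ with $\gamma<1$. Inequality (2) holds for all MDPs, policies, models and constants $\kappa,\delta_\beta$ satisfying the assumptions if and only if $C\le D$. In particular, it holds if $8h^3\le D$, and it fails for some instance if $\frac43h^3>D$.*

*Proof.* If $C\le D$, Theorem 3.4 gives (2). If $C>D$, Appendix A.3 gives instances with $\varepsilon\to0$ along which $\mathcal E/(B_w^2\varepsilon)$ tends to a limit larger than $D$. But (2) would bound this limit by $D$. ∎

**Remarks.** When $C\le D$, we obtain (2) with its squared term deleted. We also obtain the variance bound claimed in [1], because the variance of $\hat J$ is at most its MSE.

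For $\gamma<1$ we have $h\le1/(1-q)$. Hence (2) holds whenever $T/w\ge(1-\gamma^w)^{-3/2}$. Our error term also stays bounded as $T\to\infty$, whereas that of (2) grows like $T^2$. **For all parameters, the likelihood ratio enters only through $\kappa^w$**, so the qualitative conclusion of [1] stands.

## 4 Evaluation of the Published Bound

We address three questions:

1. Can the failure of (2) be checked directly?
2. Does (2) hold at the parameters of the main experiments in [1]?
3. Which step of the original argument fails?

### 4.1 A Counterexample

**Domain.** Fix $\kappa\ge1$ and $0<\varepsilon\le1/N$. A state consists of a sign $z\in\{-1,1\}$ and a clock that counts steps modulo $w$. Initially the sign is uniform and the clock reads $0$. The reward is $z$. Each time the clock returns to $0$, the sign flips independently with probability $\varepsilon$. (For a continuous state space, replace each state by a unit interval and redraw the position within it uniformly at every step.)

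Actions have no effect. The policy $\beta$ is uniform on $[0,\kappa]$ and $\pi$ is uniform on $[0,1]$, so Assumption 3.2 holds.

**Model.** The learned model draws a true behavior chunk and, if all $w$ actions lie in $[0,1]$, undoes any flip. From every starting state, a chunk contains exactly one opportunity to flip. The model therefore alters the chunk with probability $\kappa^{-w}\varepsilon$, and Assumption 3.3 holds with $\delta_\beta=\kappa^{-w}\varepsilon$.

The law of the actions is unchanged, so $Z=1$. Guidance conditions on all actions lying in $[0,1]$. Hence the guided model never flips the sign.

**Error.** We have $Y_i=B_wz_{iw}$ and $J(\pi)=0$, while $\hat J=\pm B_wh$ with equal probability. Thus

$$
\mathcal E=B_w^2\sum_{i,j<N}q^{i+j}\big(1-\mathbb E_{p_\pi}[z_{iw}z_{jw}]\big)=2B_w^2\sum_{i,j<N}q^{i+j}\,p_\pi(z_{iw}\ne z_{jw}).
$$

With $n=|i-j|$, exactly one flip occurs between the two times with probability $n\varepsilon(1-\varepsilon)^{n-1}\ge n\varepsilon(1-N\varepsilon)$.

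Next, expand $h^3=\sum_{a,b,c<N}q^{a+b+c}$. The triples with $a=b=c$ contribute at most $h$. For $i<j$, there are $6(j-i)$ triples with minimum $i$ and maximum $j$, and each contributes at most $q^{i+j}$. So $h^3-h\le3\sum_{i,j}|i-j|\,q^{i+j}$, and

$$
\mathcal E\ge\tfrac23(1-N\varepsilon)(h^3-h)\,B_w^2\,\varepsilon .\tag{3}
$$

Take $T=1000$, $w=8$ and $\gamma=0.999$, the parameters of the last row of [1, Table 4], and let $\varepsilon=10^{-3}$. Then $N=125$, $125\le1/(1-q)\le126$, and $h\ge125(1-e^{-1})>79$. Inequality (3) gives

$$
\mathcal E\ge287{,}560\;B_w^2\varepsilon,\qquad\text{whereas (2) asserts}\qquad\mathcal E\le157{,}400\;B_w^2\varepsilon .
$$

In this example, the sign at each chunk boundary is uniform under both the true and the learned process. So the *unconditional* laws of each chunk are also within $\delta_\beta$ before guidance and within $\varepsilon$ after it. Reading Assumption 3.3 unconditionally does not rescue (2).

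Larger absolute constants do not rescue it either. For $q=1-1/N$, $C$ has order $N^3$ while $D$ has order $N^2$.

### 4.2 Benchmark Parameters

The main experiments of [1] use $\gamma=0.99$. The estimate $h\le1/(1-q)$ gives the following values.

| Domain | $T$ | $w$ | Bound on $h$ | Bound on $8h^3$ | $10N^2$ |
|---|---|---|---|---|---|
| Hopper, Walker2d | 768 | 8 | 13 | 17,576 | 92,160 |
| HalfCheetah | 768 | 4 | 26 | 140,608 | 368,640 |
| Acrobot | 256 | 16 | 6.8 | 2,516 | 2,560 |

In each row $8h^3\le D$, so Theorem 3.4 proves (2). Pendulum is omitted because its window, 16, does not divide its horizon, 196.

### 4.3 Discussion

**The Gap.** The reweighting lemma of [1] compares chunks started at the same state. Appendices D.2 and D.3 of [1] then use the same bound $\varepsilon$ for the unconditional law of a late chunk and for cross moments of distant chunks. The assumptions do not justify this.

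Suppose one *additionally assumes* that the two laws of every pair $(Y_i,Y_j)$ are within $\varepsilon$ in total variation. Then (2) follows for all parameters. Indeed, with $\mu_i=\mathbb E_{p_\pi}Y_i$,

$$
f=\sum_{i,j}q^{i+j}(Y_i-\mu_i)(Y_j-\mu_j).
$$

Each product has oscillation at most $8B_w^2$, so (1) gives $\mathcal E\le8h^2B_w^2\varepsilon\le10N^2B_w^2\varepsilon$.

**The Bias Term.** The quantity $2B_w\varepsilon/(1-q)$ in (2) is not by itself a bound on the bias. The absorbing-state example of Lobel and Parr [4] shows this. Take $w=1$, $\pi=\beta$, and a true process that stays at reward $1$. Let the model move, with probability $\varepsilon$ per step, to an absorbing state with reward $-1$. As $\varepsilon\to0$, the absolute bias divided by $\varepsilon$ tends to $2\sum_{t<T}t\gamma^t$. This exceeds $2/(1-\gamma)$ when $\gamma>1/2$ and $T$ is large. A valid bound is $2h^2B_w\varepsilon$ (Appendix A.2).

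## 5 Limitations

Like the analysis in [1], ours treats guidance as exact reweighting and constrains the learned model only through Assumption 3.3. It does not cover tempered guidance, sampler error or reward estimation. Corollary 3.6 classifies the triples $(T,w,\gamma)$ in the worst case. When $C>D$, inequality (2) may still hold for particular MDPs or for large $\varepsilon$. Finally, we give $C$ by a variational formula, and our closed-form bounds on it differ by a factor of 6.

## 6 Conclusion

The excess MSE of a stitched estimator is the change in the expectation of one bounded function, and one telescoping sum controls it. The resulting coefficient is optimal and is cubic in the discounted number of chunks. This proves the published inequality at every horizon, window and discount where it is true, and supplies a valid replacement elsewhere.

## A Theoretical Analysis

### A.1 Analysis of One Chunk

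The following lemma is an instance of the stability of Bayes' rule [5, 6]. We include its proof.

**Lemma A.1.** *For every $s$, $\mathrm{TV}\big(p_\pi^w(\cdot\mid s),\hat p_\pi^w(\cdot\mid s)\big)\le\varepsilon$.*

*Proof.* We suppress $s$. For any event $A$ we have $0\le W\mathbf 1_A\le\kappa^w$, so (1) and Assumption 3.3 give

$$
|p_\pi^w(A)-Z\,\hat p_\pi^w(A)|\le\varepsilon .
$$

If $Z\le1$, then $p_\pi^w(A)-\hat p_\pi^w(A)\le\varepsilon$ for all $A$. If $Z\ge1$, then $\hat p_\pi^w(A)-p_\pi^w(A)\le\varepsilon$ for all $A$. In either case, passing to complements bounds the opposite difference. ∎

### A.2 Proof of the MSE Bound (Theorem 3.4)

Apply Definition 3.1 to $y_i=Y_i/B_w$ under $p_\pi$, so that $J(\pi)=B_wm$. Let $P_k$ be the trajectory law that draws the first $k$ chunks from $p_\pi^w$ and the rest from $\hat p_\pi^w$. Then $P_0=\hat p_\pi$ and $P_N=p_\pi$.

The prefix $(s_0,S_0,\dots,S_{k-1})$ has the same law under $P_k$, $P_{k+1}$ and $p_\pi$. Fix this prefix, which determines $F_k$. Every continuation satisfies $\sum_{i\ge k}q^iY_i=B_wh_kr$ for some $r\in[-1,1]$, and hence $f=B_w^2F_k(r)$.

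Both $P_k$ and $P_{k+1}$ draw the chunks after $S_k$ from $\hat p_\pi^w$. Averaging $f$ over those chunks therefore gives the same function of $S_k$ under both laws, and its oscillation is at most $B_w^2\operatorname{osc}F_k$. By Lemma A.1, the two conditional laws of $S_k$ are within $\varepsilon$ in total variation. Applying (1), averaging over the prefix and summing over $k$ gives

$$
\mathcal E=\sum_{k<N}\big(\mathbb E_{P_k}f-\mathbb E_{P_{k+1}}f\big)\le B_w^2\,\varepsilon\sum_{k<N}\mathbb E_{p_\pi}[\operatorname{osc}F_k]\le C\,B_w^2\,\varepsilon .
$$

For any $y$, the quantity squared in $F_k$ has absolute value at most $2h$. So $|F_k'|\le4hh_k$ on $[-1,1]$, and $\operatorname{osc}F_k\le8hh_k$. Summing over $k$ gives $C\le8h^3$. ∎

The same argument applies with $\pm G$ in place of $f$. Given the prefix, its oscillation is at most $2B_wh_k$, so $|\mathbb E\hat J-J(\pi)|\le2h^2B_w\varepsilon$.

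### A.3 Proof of Optimality (Proposition 3.5)

This subsection is not needed for any upper bound. Fix a random vector $y$ as in Definition 3.1 and $0<\varepsilon<1/2$. We construct an instance with $\kappa=1$ and $\delta_\beta=\varepsilon$ such that $\mathcal E/(B_w^2\varepsilon)\to\Phi(y)$ as $\varepsilon\to0$.

Put $A_k=\sum_{i<k}q^iy_i$. Let $r_k^+=1$ if $A_k\ge m$, and $r_k^+=-1$ otherwise. Let $r_k^-$ be the point of $[-1,1]$ nearest to $(m-A_k)/h_k$, or $0$ if $h_k=0$. Then $r_k^+$ maximizes $F_k$ and $r_k^-$ minimizes it.

**Domain.** The state records the time $t$, a copy of $y$ drawn at time $0$, and a register that is either empty or holds a number in $[-1,1]$. The register starts empty. In every state, $\pi=\beta$ chooses among the actions $0,+,-$ with probabilities $(1-2\varepsilon,\varepsilon,\varepsilon)$. As in Section 4.1, discrete values may be replaced by intervals.

If the register is empty and action $\pm$ is taken at a time $kw<T$, the register is permanently set to $r_k^\pm$. Actions have no other effect. From that step onward, including the step itself, the reward is the value of the register. Otherwise the reward is $y_{\lfloor t/w\rfloor}$ for $t<T$, and $0$ for $t\ge T$. Thus $\sup|R|=1$.

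**Model.** The learned model is exact, except that the first action of each chunk has probabilities $(1-2\varepsilon,2\varepsilon,0)$. Both assumptions hold, and $W=Z=1$.

**Error.** Condition on $y$. The event that the register is never set has the same probability and the same return under both laws, so it contributes nothing to $\mathcal E$.

Under both laws, the register is empty on reaching time $kw$ with probability $(1-2\varepsilon)^k$. Action $\pm$ then yields the return $B_w(A_k+h_kr_k^\pm)$, and the model moves probability $\varepsilon$ from $-$ to $+$. With $m_\varepsilon=J(\pi)/B_w$, this gives

$$
\frac{\mathcal E}{B_w^2\varepsilon}=\sum_{k<N}(1-2\varepsilon)^k\,\mathbb E\Big[(A_k+h_kr_k^+-m_\varepsilon)^2-(A_k+h_kr_k^--m_\varepsilon)^2\Big].
$$

The register is set with probability at most $2N\varepsilon$, so $m_\varepsilon\to m$ as $\varepsilon\to0$. All terms are bounded, so the right side tends to $\Phi(y)$. Since $y$ was arbitrary, no coefficient smaller than $C$ is valid.

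Finally, take $y=(1,\dots,1)$. Then $F_k(r)=h_k^2(r-1)^2$. Since $h_k\ge\max(h-k,0)$ and $h\le N$,

$$
C\ge4\sum_{k<N}h_k^2\ge4\int_0^h(h-x)^2\,\mathrm dx=\tfrac43h^3 .\qquad∎
$$

## B Related Work

**Simulation Lemmas.** The simulation lemma is due to Kearns and Singh [2], and proving such bounds by telescoping is standard [3]. Lobel and Parr [4] determine the exact worst-case error of the expected return. Chen et al. [7] use a simulation lemma on an augmented MDP to compare return distributions. We claim no novelty for telescoping itself. We apply it to the squared error and show that the resulting coefficient is optimal.

**Stability of Reweighting.** Goli et al. [1] prove Lemma A.1 in the case $Z=1$. With normalization, the lemma describes how a posterior depends on its prior. Sprungk [5] proves such a bound in total variation, and Wang and Gorodetsky [6] improve its constant by a factor of two.

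**Multi-Step Models.** Asadi et al. [8] analyze multi-step models as a remedy for compounding error. The estimator studied here, its two assumptions, and the insight that guidance costs only $\kappa^w$ are due to Goli et al. [1]. We are not aware of an earlier correction or simplification of their theorem.
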